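# A Quantitative Chern–Kuiper Theorem and Rates for Curvature-Constrained Multi-class Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Rosenberg and Sclaroff proposed to prevent overfitting by controlling the Riemann curvature of the graph of a class probability estimator. This curvature is intrinsic, and a bound on it allows arbitrarily large second derivatives. We show that a uniform bound nevertheless forces regularity in low codimension. Let an $N$-manifold with $|\mathrm{sec}|\le\kappa^2$ be smoothly and isometrically immersed in $\mathbb R^{N+K}$, with $K<N$. At every point, and at every scale $r\le1/\kappa$ on which the exponential map is defined, it follows a flat $(N-K)$-dimensional disc of radius $cr$ up to an error $C\kappa r^2$. The constants depend only on the dimensions. The dimension of the disc and the order of the error are optimal.

We apply this to classification with $N$ features and $K+1$ classes. Suppose that the class probabilities are Lipschitz, that their graph has uniformly bounded curvature, and that the data lie in a fixed interior cube. For $2\le K<N$, the minimax excess risk from $m$ samples lies, up to constants, between $m^{-2/(N+K+2)}$ and $(\log m/m)^{2/(N+K+4)}$. This improves polynomially on the Lipschitz rate $m^{-1/(N+2)}$. For $K>N$ there is no improvement, even for flat graphs.

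**Keywords:** Multi-class classification, plug-in classifier, Riemann curvature, isometric immersion, metric entropy, minimax rate

## 1. Introduction

Consider classification with feature space $\mathcal X\subset\mathbb R^N$ and labels $\mathcal Y=\{1,\dots,K+1\}$. The training set $\mathcal T_m$ consists of $m$ independent samples from a distribution $P$ on $\mathcal X\times\mathcal Y$. The vector $\eta(x)$ of conditional label probabilities lies in the simplex $\Delta\subset\mathbb R^{K+1}$, whose affine hull we identify isometrically with $\mathbb R^K$. An estimator $f:\mathcal X\to\Delta$ gives the plug-in classifier $h_f(x)=\arg\max_jf^j(x)$. A classifier $h$ is judged by its excess risk $R_P(h)-R_P^*$.

Bai, Rosenberg and Sclaroff (2015) view the graph $\mathrm{gr}(f)$ as a Riemannian submanifold. They propose to measure the oscillation of $f$ by the $L^2$ norm or the $L^\infty$ norm of the Riemann tensor $\mathcal R_f$ of the graph. Their algorithm uses volume in place of curvature, and they leave open what rate of convergence the control of oscillation can give. We study this question for the $L^\infty$ norm.

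It is not evident that a curvature bound gives anything. The graph of $(\phi_1(x^1),\dots,\phi_K(x^K))$ is a product of curves, so it is flat however fast the $\phi_i$ oscillate. In the flat case, the classical theory of relative nullity finds straight directions that remain. That theory differentiates an exact degeneracy of the second fundamental form, and it does not apply when the curvature is only bounded.

We show that, at each point and scale, a curvature bound confines the oscillation to $K$ directions. In the other $N-K$ directions the graph is as close to affine as if its second derivatives were bounded. These directions depend on the function, the point and the scale. Our results are as follows.

1. We prove this statement for all smooth isometric immersions of codimension $K<N$, with no assumption on the second fundamental form or the injectivity radius (Theorem 1). As a consequence, a uniform limit of such immersions of a fixed manifold loses length in at most $K$ directions (Corollary 2).
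2. For $K<N$, Lipschitz graphs of uniformly bounded curvature have interior metric entropy $O(\epsilon^{-(N+K)/2}\log(1/\epsilon))$. For $K\ge2$ we show that this exponent is within $1$ of the true one (Theorem 6).
3. We derive the corresponding bounds on the minimax risk (Theorem 7). A curvature bound improves the Lipschitz rate when $K<N$, and does not when $K>N$.

For $2\le K\le N$ our upper and lower exponents do not match, and we do not decide whether there is an improvement when $K=N$. We prove no rate for the $L^2$ norm of the curvature. The classifier attaining our upper bound searches a finite net and is not computationally efficient.

Appendix A lists the notation, and Appendix B proves the steps used in §4.

## 2. Related Work

Tompkins (1939) showed that a closed flat $N$-manifold has no smooth isometric immersion of codimension $K<N$. Chern and Kuiper (1952) showed that the second fundamental form of a flat submanifold has a kernel of dimension at least $N-K$. On open sets where this dimension is constant, the kernel is tangent to pieces of affine subspaces; see Dajczer and Tojeiro (2019). Theorem 1 is a version of this ruling property for metrics that need not be flat.

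The closest results for such metrics combine the lemma of Otsuki (1953) with a maximum principle. In this way Jorge and Koutroufiotis (1981), and Alías, Bessa and Montenegro (2012), showed that suitable complete submanifolds of low codimension inside a ball or a cylinder must have large curvature somewhere. We use the same two tools, but minimize over probability measures rather than points. This gives a flat disc through every point.

Our variance inequality for Lipschitz maps is the one behind the extension theorem of Kirszbraun (1934). The idea that a straight line constrains a distance non-increasing map near it goes back at least to Hartman (1970).

Both smoothness and low codimension are needed. Strictly short immersions can be approximated by $C^1$ isometric immersions in positive codimension (Nash, 1954; Kuiper, 1955), and by smooth ones when the codimension is of order $N^2$ (see Gromov, 2022).

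On the statistical side, the entropy exponent is $N$ for Lipschitz functions and $N/2$ for functions with bounded second derivatives (Kolmogorov and Tikhomirov, 1961). The corresponding classification rates are $m^{-1/(N+2)}$ and $m^{-2/(N+4)}$ (Yang, 1999). Minimizing the empirical error over the plug-in classifiers of a net is the hybrid method of Audibert and Tsybakov (2007). Entropy bounds in manifold estimation, such as those of Genovese et al. (2012), assume a bound on extrinsic curvature. We know of no earlier rate that uses a bound on the intrinsic curvature of a graph of higher codimension.

## 3. The Geometry of Bounded Curvature

In this section $1\le K<N$, and constants depend only on $N$ and $K$. We write $B_r$ for the closed ball of radius $r$ about the origin.

**Theorem 1 (Flat discs)** *There are $c,C>0$ with the following property. Let $F:M\to\mathbb R^{N+K}$ be a smooth isometric immersion of a Riemannian $N$-manifold with $|\mathrm{sec}|\le\kappa^2$, where $\kappa>0$. Let $p\in M$ and $0<r\le1/\kappa$, and suppose that $\exp_p$ is defined on $B_r\subset T_pM$. Then there are a subspace $V\subset T_pM$ of dimension $N-K$ and a linear isometric embedding $U:V\to\mathbb R^{N+K}$ such that*
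$$|F(\exp_pv)-F(p)-Uv|\le C\kappa r^2\qquad\text{for all }v\in V,\ |v|\le cr. \tag{1}$$

Estimate (1) involves no derivatives of $F$, so it passes to uniform limits.

**Corollary 2** *Let $(M,g)$ be a smooth Riemannian $N$-manifold. Let $F_\infty$ be a locally uniform limit of smooth isometric immersions $M\to\mathbb R^{N+K}$, with $K<N$. Wherever $F_\infty$ is differentiable, hence almost everywhere, the form $g-dF_\infty\cdot dF_\infty$ has rank at most $K$.*

**Proof** Let $p$ be a point of differentiability. The curvature is bounded near $p$, and the set of pairs $(V,U)$ is compact. So $F_\infty$ satisfies (1) for each small $r$, with some pair $(V_r,U_r)$. Divide by $r$ and let $r\to0$ along a sequence on which these pairs converge. We find that $dF_\infty$ is isometric on a subspace of dimension $N-K$. The form is positive semidefinite, so this subspace lies in its kernel. ∎

To prove Theorem 1, we first find a spread-out measure whose variance $F$ almost preserves. We then extract a disc from this measure.

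### 3.1. Curvature estimates

Identify $T_pM$ isometrically with $\mathbb R^N$ and put
$$G(x)=F(\exp_px)-F(p).$$
Clearly $|G(x)|\le|x|$. Where $\kappa|x|\le1$, the map $G$ is an immersion, and its induced metric $g$ has $|\mathrm{sec}|\le\kappa^2$. The Gauss lemma and the Rauch and Hessian comparison theorems (Petersen, 2016) give
$$\big|g_x(v,v)-|v|^2\big|\le\tfrac12\kappa^2|x|^2|v|^2,\qquad \big|\nabla^g|x|^2\big|_g=2|x|,\qquad \mathrm{Hess}_g|x|^2\le(2+\kappa^2|x|^2)\,g. \tag{2}$$
These estimates are made in the tangent space, so $\exp_p$ need not be injective.

The only use of low codimension is the following form of Otsuki's lemma. We recall its standard algebraic proof.

**Lemma 3** *Every tangent subspace $W$ of dimension at least $K+1$ contains a unit vector $v$ with $|\mathrm{II}(v,v)|\le\kappa$.*

**Proof** Extend $\mathrm{II}$ complex bilinearly to $W\otimes\mathbb C$. The equation $\mathrm{II}(z,z)=0$ consists of $K$ homogeneous equations in more than $K$ variables, so it has a solution $z=v+iw\ne0$. Thus $\mathrm{II}(v,v)=\mathrm{II}(w,w)$ and $\mathrm{II}(v,w)=0$. We may assume $|w|\le|v|=1$. By the Gauss equation,
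$$|\mathrm{II}(v,v)|^2=\mathrm{II}(v,v)\cdot\mathrm{II}(w,w)-|\mathrm{II}(v,w)|^2\le\kappa^2|v|^2|w|^2\le\kappa^2.\qquad∎$$

### 3.2. A penalty function on measures

For a probability measure $\nu$, let $\mathrm{Cov}_\nu G$ be the covariance matrix of $G$, and let $\mathrm{Var}_\nu G$ be its trace.

**Proposition 4** *There is $\sigma\in(0,1]$ with the following property. If $0<\kappa\le1/10$ and $G$ is defined on $B_1$, then some probability measure $\nu$ on $B_1$ satisfies*
$$\int|x|^2\,d\nu-\mathrm{Var}_\nu G\le9\kappa^2, \tag{3}$$
*and $\mathrm{Cov}_\nu G$ has at least $N-K$ eigenvalues that are at least $2\sigma$.*

**Proof** Fix a subspace $S\subset\mathbb R^{N+K}$ of dimension $N-K-1$. Let $\Pi_S$ be the orthogonal projection onto $S^\perp$, and let $T=2\Pi_S-I$, an orthogonal map. Put $\lambda=9\kappa^2$. On probability measures on $B_1$, define
$$\mathcal P(\nu)=\int\big(|x|^2-|G|^2\big)\,d\nu+\Big|\int G\,d\nu\Big|^2-\lambda\int G\cdot TG\,d\nu .$$
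The first two terms are nonnegative, and their sum is the left side of (3).

By weak compactness, $\mathcal P$ has a minimizer $\nu_S$. Put $b=\int G\,d\nu_S$. The point mass at $0$ has penalty zero, so $\mathcal P(\nu_S)\le0$. Since $|G|\le1$, it follows that $\nu_S$ satisfies (3) and that
$$|b|^2\le\lambda,\qquad\int G\cdot TG\,d\nu_S\ge0. \tag{4}$$

*We claim that $\nu_S$ is supported on the unit sphere.* Let
$$\Phi(x)=|x|^2-|G|^2-\lambda\,G\cdot TG+2b\cdot G.$$
Moving $\nu_S$ towards a point mass at $x$ shows that $\Phi(x)\ge\int\Phi\,d\nu_S$ for all $x\in B_1$. Hence every point $x$ of the support minimizes $\Phi$, and
$$\Phi(x)=\int\Phi\,d\nu_S\ge2|b|^2-\lambda. \tag{5}$$

Suppose that such a point is interior. At this point put $\zeta=G+\lambda TG-b$, and split $\zeta=\zeta^\top+\zeta^\perp$ into parts tangent and normal to the immersion. The equation $\nabla^g\Phi=0$ says that $2\zeta^\top=dG(\nabla^g|x|^2)$. By (2), $|\zeta^\top|=|x|$. Expanding $|\zeta|^2$ and using (5),
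$$|\zeta^\perp|^2=|\zeta|^2-|x|^2=-\Phi(x)+|b|^2+\lambda\big(G\cdot TG-2b\cdot TG+\lambda|G|^2\big)\le5\lambda. \tag{6}$$

The space $W=\{v:dG_x(v)\perp S\}$ has dimension at least $K+1$. Choose a $g$-unit vector $v\in W$ by Lemma 3. Since $T$ fixes $dG_x(v)$, estimates (2) and (6) give
$$\mathrm{Hess}_g\Phi(v,v)\le(2+\kappa^2)-2(1+\lambda)-2\zeta^\perp\cdot\mathrm{II}(v,v)\le\kappa^2\big(1-18+6\sqrt5\big)<0.$$
This is impossible at an interior minimum, which proves the claim.

By the claim and (3), $\int|G|^2d\nu_S\ge1-\lambda$. Since $G\cdot TG=2|\Pi_SG|^2-|G|^2$, (4) gives
$$\mathrm{Tr}\big(\Pi_S\,\mathrm{Cov}_{\nu_S}G\big)\ge\tfrac12(1-\lambda)-\lambda\ge\tfrac13. \tag{7}$$

Finally we average over $S$. Choose $S_1,\dots,S_n$, depending only on $N$ and $K$, so that every subspace $S$ of dimension $N-K-1$ has $\|\Pi_S-\Pi_{S_i}\|\le1/6$ for some $i$. Let $\nu=n^{-1}\sum_i\nu_{S_i}$. The covariance of a mixture dominates the average of the covariances, so $\nu$ satisfies (3). By (7) and $\mathrm{Var}_{\nu_{S_i}}G\le1$, we also have
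$$\mathrm{Tr}(\Pi_S\,\mathrm{Cov}_\nu G)\ge\frac1{6n}\qquad\text{for every }S.$$
Take for $S$ the span of the top $N-K-1$ eigenvectors of $\mathrm{Cov}_\nu G$. The largest of the remaining $2K+1$ eigenvalues is then at least $2\sigma:=1/(6n(2K+1))$. ∎

### 3.3. From measures to discs

The next lemma uses no smoothness. Its second conclusion, with error of order $t^2$, is what we need in §4.

**Lemma 5** *Let $H:\mathbb R^N\to\mathbb R^{N+K}$ be $1$-Lipschitz and let $0<t\le1$. Let $\nu$ be a probability measure supported within distance $2$ of $x_0$. Suppose that*
$$\int|x-x_0|^2\,d\nu-\mathrm{Var}_\nu H\le t^2$$
*and that $\mathrm{Cov}_\nu H$ has at least $N-K$ eigenvalues that are at least $\sigma$. Then there are a subspace $V$ of dimension $N-K$ and a linear isometric embedding $U:V\to\mathbb R^{N+K}$ such that the disc $\mathbb D=x_0+(V\cap B_{\sigma/8})$ has the following properties:*

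*(a) $|H(y)-H(x_0)-U(y-x_0)|\le Ct$ for all $y\in\mathbb D$;*

*(b) $|y-y'|^2-|H(y)-H(y')|^2\le Ct^2$ for all $y,y'$ within distance $t$ of $\mathbb D$.*

**Proof** For a compactly supported probability measure $\mu$, define the defect
$$D_H(\mu)=\mathrm{Var}_\mu x-\mathrm{Var}_\mu H=\frac12\iint\big(|x-x'|^2-|H(x)-H(x')|^2\big)\,d\mu(x)\,d\mu(x'). \tag{8}$$
The integrand is nonnegative. Integrating $|H(y)-H(x)|^2\le|y-x|^2$ in $x$ gives
$$\Big|H(y)-\int H\,d\mu\Big|^2\le\Big|y-\int x\,d\mu\Big|^2+D_H(\mu)\qquad\text{for all }y. \tag{9}$$

Let $\bar x$ and $\bar H$ be the means under $\nu$. The hypothesis reads $D_H(\nu)+|\bar x-x_0|^2\le t^2$.

Let $\Sigma=\mathrm{Cov}_\nu H$, let $Z$ be the span of its top $N-K$ eigenvectors, and let $\Sigma^{-1}$ denote its inverse on $Z$. For $z\in Z$ with $|z|\le\sigma/4$, put
$$d\nu_z=\big(1+(H-\bar H)\cdot\Sigma^{-1}z\big)\,d\nu .$$
Since $|H-\bar H|\le4$ on the support, $\nu_z$ is a probability measure and $\nu_z\le2\nu$. By (8), $D_H(\nu_z)\le4t^2$. Under $\nu_z$, the mean of $H$ is $\bar H+z$. The mean of $x$ is $\bar x+\Lambda z$, for a linear map $\Lambda:Z\to\mathbb R^N$.

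Since $\nu=\frac12(\nu_z+\nu_{-z})$, the law of total variance gives
$$|\Lambda z|^2-|z|^2=D_H(\nu)-\tfrac12D_H(\nu_z)-\tfrac12D_H(\nu_{-z})\in[-4t^2,t^2].$$
So the singular values of $\Lambda$ are within $Ct^2$ of $1$, and there is a linear isometric embedding $\Lambda_0$ with $\|\Lambda-\Lambda_0\|\le Ct^2$. Put $V=\Lambda_0Z$ and $U=\Lambda_0^{-1}$. Applying (9) to $\nu_z$, we obtain
$$|H(y)-\bar H-z|^2\le|y-\bar x-\Lambda_0z|^2+Ct^2\qquad(|y-x_0|\le2,\ z\in Z,\ |z|\le\sigma/4). \tag{10}$$

Now let $y$ be within distance $t$ of $\mathbb D$. Write
$$y=\bar x+\Lambda_0z+\xi,\qquad H(y)=\bar H+z+\theta,$$
with $z\in Z$, $|z|\le\sigma/8$ and $|\xi|\le2t$. Apply (10) with $z+u$ in place of $z$, where $u\in Z$ and $|u|\le\sigma/8$. The terms $|u|^2$ cancel, leaving
$$|\theta|^2+2(\xi\cdot\Lambda_0u-\theta\cdot u)\le Ct^2 .$$
Taking $u=0$ gives $|\theta|\le Ct$. Using this at $y\in\mathbb D$ and at $x_0$ proves (a).

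Taking both signs of $u$ gives $|\xi\cdot\Lambda_0u-\theta\cdot u|\le Ct^2$. By linearity this extends to $|u|\le\sigma/4$. For a second point $y'$, decomposed in the same way, put $u=z-z'$. Then
$$|y-y'|^2-|H(y)-H(y')|^2=2\big((\xi-\xi')\cdot\Lambda_0u-(\theta-\theta')\cdot u\big)+|\xi-\xi'|^2-|\theta-\theta'|^2\le Ct^2,$$
which is (b). ∎

### 3.4. Proof of Theorem 1

By scaling, assume $r=1$. If $\kappa>1/10$, any $V$ and $U$ will do, since $|G(v)-Uv|\le2\le20\kappa$ for $|v|\le1$.

Otherwise put $H=G/(1+\kappa^2)$. By (2), $H$ is $1$-Lipschitz on $B_1$. Extend it to $\mathbb R^N$ by composing with the nearest point projection onto $B_1$. The measure of Proposition 4 satisfies $\int|x|^2d\nu-\mathrm{Var}_\nu H\le11\kappa^2$, and $\mathrm{Cov}_\nu H$ has $N-K$ eigenvalues that are at least $\sigma$. Apply Lemma 5(a) with $x_0=0$ and $t=4\kappa$. Since $|G-H|\le\kappa^2$ on $B_1$, this gives (1) with $c=\sigma/8$. ∎

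## 4. Rate Analysis

Like Bai et al. (2015), we assume that the data stay away from the boundary of the domain. Let $\mathcal X=(-1,2)^N$ and $\mathcal X_0=[0,1]^N$. For $L>0$ and $\kappa\ge0$, put
$$\mathcal F=\big\{f\in C^\infty(\mathcal X,\Delta):\ \mathrm{Lip}(f)\le L,\ \ \||\mathcal R_f|\|_\infty\le\kappa^2\big\}.$$
The graphs of these functions have codimension $K$ and satisfy $|\mathrm{sec}|\le\kappa^2$. Let $\mathcal N(\epsilon)$ be the size of a smallest $\epsilon$-net of $\mathcal F$ in the supremum norm on $\mathcal X_0$.

Define the minimax excess risk
$$\mathcal E_m=\inf_{\hat h}\sup_P\big(\mathbb E\,R_P(\hat h)-R_P^*\big).$$
The infimum is over classifiers built from $\mathcal T_m$. The supremum is over all $P$ whose marginal is supported in $\mathcal X_0$ and whose $\eta$ agrees there with a member of $\mathcal F$. The marginal need not have a density. Constants may now depend also on $L$ and $\kappa$.

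**Theorem 6 (Entropy)** *For all sufficiently small $\epsilon>0$:*

*(a) if $1\le K<N$, then $\log\mathcal N(\epsilon)\le C\epsilon^{-(N+K)/2}\log(1/\epsilon)$;*

*(b) if $2\le K\le N$ and $\kappa>0$, then $\log\mathcal N(\epsilon)\ge c\,\epsilon^{-(N+K-2)/2}$;*

*(c) if $K>N$, then $c\,\epsilon^{-N}\le\log\mathcal N(\epsilon)\le C\epsilon^{-N}$, even when $\kappa=0$.*

**Theorem 7 (Rates)** *For all $m\ge2$:*

*(a) if $1\le K<N$, then $\mathcal E_m\le C(\log m/m)^{2/(N+K+4)}$;*

*(b) if $2\le K\le N$ and $\kappa>0$, then $\mathcal E_m\ge c\,m^{-2/(N+K+2)}$;*

*(c) if $K>N$, then $c\,m^{-1/(N+2)}\le\mathcal E_m\le Cm^{-1/(N+2)}$, even when $\kappa=0$.*

The lower bounds are proved in §5.2. For the upper bounds, we avoid describing the discs, whose directions may vary irregularly. Each disc meets the $K$-dimensional skeleton of a fixed grid, and precise values on that skeleton determine the map everywhere. We use three steps, proved in Appendix B. In the first two, $K<N$.

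**Step 1.** For $0<t\le1$ there is a set $\mathcal S_t\subset B_2$ of at most $Ct^{-K}$ points with the following property. Suppose that $H$ satisfies the hypotheses of Lemma 5 at every $x_0\in B_1$. If $H'$ is any $1$-Lipschitz map with $|H-H'|\le t^2$ on $\mathcal S_t$, then $|H-H'|\le Ct$ on $B_1$.

**Step 2.** Let $\tau>0$ be sufficiently small. Consider all maps $G=F\circ\exp_p-F(p)$ defined on $B_3$, where $F$ is a smooth isometric immersion into $\mathbb R^{N+K}$ of an $N$-manifold with $|\mathrm{sec}|\le\tau^2$. They can be divided into at most $\exp(C\tau^{-K}\log(1/\tau))$ classes, so that maps in the same class differ by at most $C\tau$ on $B_1$.

**Step 3.** For every $\epsilon>0$, we have $\mathcal E_m\le2\epsilon+C\sqrt{\log(2\mathcal N(\epsilon))/m}$.

**Proof of the upper bounds** Let $K<N$ and let $r$ be small. Choose a set $A\subset\mathcal X_0$ of at most $Cr^{-N}$ points that is $r/(1+L)$-dense in $\mathcal X_0$.

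For $f\in\mathcal F$ and $a\in A$, let $p=(a,f(a))$, and choose an orthonormal frame of $\mathrm{gr}(f)$ at $p$. The closed intrinsic ball of radius $3r$ about $p$ is compact, so
$$G_a(v)=r^{-1}\big(\exp_p(rv)-p\big)$$
is defined on $B_3$. Step 2 applies to it with $\tau=(1+\kappa)r$. For every $a$, record the class of $G_a$ and the value $f(a)$ to precision $r^2$. There are at most $\exp(Cr^{-N-K}\log(1/r))$ possible records.

Suppose that $f$ and $f'$ have the same record, and let $x\in\mathcal X_0$. For some $a\in A$, the point $(x,f(x))$ is within intrinsic distance $r$ of $p$. So it equals $p+rG_a(v)$ for some $v\in B_1$. The corresponding point $p'+rG'_a(v)$ lies on $\mathrm{gr}(f')$ and is within $Cr^2$ of it. Since $f'$ is $L$-Lipschitz, $|f(x)-f'(x)|\le Cr^2$. Taking $r=c\sqrt\epsilon$ and one function for each record proves Theorem 6(a).

The upper bound in Theorem 6(c) holds for all $L$-Lipschitz maps $\mathcal X_0\to\Delta$ (Kolmogorov and Tikhomirov, 1961). Step 3 now gives the upper bounds in Theorem 7, with $\epsilon$ a small multiple of $(\log m/m)^{2/(N+K+4)}$ in (a) and of $m^{-1/(N+2)}$ in (c). ∎

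The same argument applies to submanifolds that are not graphs, with no slope bound.

**Corollary 8** *Let $1\le K<N$ and fix $\kappa,d>0$. Consider smooth isometric immersions into the unit ball of $\mathbb R^{N+K}$ of closed connected $N$-manifolds with $|\mathrm{sec}|\le\kappa^2$ and intrinsic diameter at most $d$. In the Hausdorff distance, their images have metric entropy $O(\epsilon^{-(N+K)/2}\log(1/\epsilon))$.*

**Proof** By the Bishop–Gromov inequality, each manifold is covered by $Cr^{-N}$ intrinsic balls of radius $r$. For each center, record its position to precision $r^2$ and its class from Step 2, as above. Two images with the same record are within Hausdorff distance $Cr^2$. ∎

## 5. Examples

### 5.1. Sharpness of Theorem 1

*The error.* On a sphere of radius $1/\kappa$, the vector $F(\exp_pv)+F(\exp_p(-v))-2F(p)$ has length $2(1-\cos\kappa|v|)/\kappa$. So the order $\kappa r^2$ in (1) cannot be improved.

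*The dimension.* The product of $\mathbb R^{N-K}$ with $K$ circles of radius $\rho$ is flat and has codimension $K$. Every tangent subspace of dimension $N-K+1$ contains a direction tangent to the torus factor. Along that direction, $F$ moves by at most $2\rho\sqrt K$. Letting $\rho,\kappa\to0$ shows that $N-K$ cannot be increased. For $K=N$, the same example has no disc of positive dimension.

*The norm.* The product $S^1(\rho)\times S^{N-1}(\rho')$ has codimension two. Choosing first $\rho'$ and then $\rho$ small makes both its diameter and $\int|\mathcal R|^q\,d\mathrm{vol}$ arbitrarily small, for any fixed $1\le q<\infty$. So for $K\ge2$, these integrals alone cannot replace the uniform bound in Theorem 1.

### 5.2. Lower bounds

We construct many graphs with the same induced metric. We use the classical device of composing an immersion with a cylindrical bending of the ambient space (see Dajczer and Tojeiro, 2019), and choose the bending independently on many small caps.

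**The base graph.** Put $j=K-2$ if $2\le K\le N$, and $j=N$ if $K>N$. For a positive integer $n$, let $n_i=n^2$ for $i\le j$ and $n_i=n$ for $i>j$. Let $\phi(t)=\sin^2\pi t$ and $\delta=a/n^2$, where $a>0$ is a small constant. Define
$$u^i(x)=\delta\,\phi(n_ix^i)\quad(i\le j),\qquad u^{j+1}(x)=\delta\sum_{i>j}\phi(n_ix^i),$$
omitting the last component if $j=N$. Thus $u$ has values in $\mathbb R^l$ with $l\le K-1$, and $\mathrm{Lip}(u)\le Ca$.

The graph of $u$ is the Riemannian product of $j$ curves and, if $j<N$, the graph of a function with Hessian bounded by $Ca$. Hence $|\mathcal R_u|\le Ca^2$, and $\mathcal R_u=0$ if $j=N$.

**Bending the caps.** Put $s(x)=\sum_{i=1}^N\phi(n_ix^i)$ and $e=(1,\dots,1)/\sqrt l$, so that $u\cdot e=\delta s/\sqrt l$. The grid with side lengths $1/n_i$ has $n^{N+j}$ cells $Q$ in $\mathcal X_0$. We have $s=N$ at the center of each cell and $s\le N-1$ on its boundary.

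Fix a smooth unit speed plane curve $(\alpha,\beta)$ that equals $(s,0)$ for $s\le N-\frac12$ and has $\beta>0$ on $(N-\frac12,N]$. Fix an interior point $o\in\Delta$ with $o^1=o^2>o^i$ for $i\ge3$. Let $e'=(1,-1,0,\dots,0)/\sqrt2$, and place $\mathbb R^l$ isometrically in the tangent space of $\Delta$, orthogonally to $e'$.

Choose signs $\omega_Q=\pm1$, with $\omega_Q=1$ for cells outside $\mathcal X_0$. On the cell $Q$, set
$$f_\omega=o+u+\frac{\delta}{\sqrt l}\Big[(\alpha(s)-s)\,e+\omega_Q\,\beta(s)\,e'\Big].$$
The bracket vanishes near the cell boundaries, so $f_\omega$ is smooth. Since $\alpha'^2+\beta'^2=1$, we have $df_\omega\cdot df_\omega=du\cdot du$. Therefore $f_\omega$ has the same Lipschitz constant as $u$, and its graph has the same curvature. Also $|f_\omega-o|\le Ca$. For $a$ small, independently of $n$, every $f_\omega$ lies in $\mathcal F$.

**Entropy.** Two functions whose signs differ on $Q$ differ by at least $c\delta$ at its center. So $\log\mathcal N(c'n^{-2})\ge n^{N+j}\log2$. This proves the lower bounds in Theorem 6.

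**Risk.** Let $P_\omega$ have uniform marginal on $\mathcal X_0$ and class probabilities $f_\omega$. For small $a$, all class probabilities are bounded away from zero, and classes $1$ and $2$ are the two most likely. On $Q$,
$$f_\omega^1-f_\omega^2=\omega_Q\,\delta\sqrt{2/l}\;\beta(s).$$

Suppose that $\omega$ and $\omega'$ differ only on $Q$. For any classifier, the contributions of $Q$ to its excess risks under $P_\omega$ and $P_{\omega'}$ add up to at least
$$\int_Q|f^1_\omega-f^2_\omega|\,dx=c\,\delta\,n^{-N-j}.$$
The Kullback–Leibler divergence between the two laws of $\mathcal T_m$ is at most
$$Cm\int_Q|f_\omega-f_{\omega'}|^2\,dx\le Cm\,n^{-N-j-4}.$$
Choose $n$ of order $m^{1/(N+j+4)}$ so that this is at most $1/2$. By Pinsker's inequality, the two laws are within total variation distance $1/2$.

Averaging over $\omega$ and summing over the cells, as in Assouad's lemma (Tsybakov, 2009), gives
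$$\mathcal E_m\ge c\,\delta\ge c\,m^{-2/(N+j+4)}.$$
This proves the lower bounds in Theorem 7. ∎

## 6. Discussion

A uniform curvature bound does limit overfitting among Lipschitz estimators, and its value decreases with the number of classes. For $2\le K<N$, the risk behaves like that for twice differentiable functions in a dimension between $N+K-2$ and $N+K$. Closing this gap, and deciding the case $K=N$, are left open here.

Apart from constants, the upper bounds use the codimension only through Lemma 3. That lemma needs only that the values of $\mathrm{II}$ span at most $K$ dimensions at each point. So Theorems 6(a) and 7(a) hold for any number of classes, provided that every point has a neighborhood on which all but $K+1$ of the probabilities vanish. The constants then depend also on the total number of classes.

It would be useful to know whether an efficient algorithm attains these rates, and whether a bound on volume can replace the Lipschitz bound.

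## Appendix A. Notation

Probability notation:

- $R_P(h)=P(h(x)\ne y)$: the risk of $h$. Its infimum is the Bayes risk $R_P^*$.
- $\mathrm{Cov}_\nu$, $\mathrm{Var}_\nu$: the covariance matrix under $\nu$, and its trace.
- $D_H(\mu)$: the variance lost under the map $H$, defined in (8).
- $\mathcal N(\epsilon)$, $\mathcal E_m$: the covering number and the minimax excess risk of $\mathcal F$.

Geometry notation:

- $N$, $K$: the dimension and the codimension. There are $K+1$ classes.
- $\mathcal R_f$: the Riemann tensor of the metric induced on $\mathrm{gr}(f)=\{(x,f(x))\}$.
- $\mathrm{sec}$, $\mathrm{II}$: the sectional curvature and the vector-valued second fundamental form.
- $G=F\circ\exp_p-F(p)$: the immersion in normal coordinates.

## Appendix B. Proofs of the Steps for Theorems 6 and 7

### B.1. Step 1

Take a cubical grid in $\mathbb R^N$ whose cubes have diameter $\sigma/8$. Let $\mathcal S_t$ be a $t$-dense subset of the union of the closed $K$-dimensional faces of the cubes that meet $B_1$. It lies in $B_2$, and it can be chosen with at most $Ct^{-K}$ points.

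Fix $x_0\in B_1$. Let $V$ and $\mathbb D$ be given by Lemma 5 for $H$, and let $Q$ be a closed grid cube containing $x_0$. The polytope $Q\cap(x_0+V)$ contains $x_0$ and lies in $\mathbb D$.

Each vertex of this polytope lies on a face of $Q$ of dimension at most $K$. Indeed, a face of dimension at least $K+1$ shares a direction with $V$. A point of the polytope in the relative interior of such a face can move both ways in that direction, so it is not a vertex.

Write $x_0$ as a convex combination of the vertices, and move each vertex by at most $t$ to a point of $\mathcal S_t$. This gives a probability measure $\mu$ on $\mathcal S_t$. Its mean is within $t$ of $x_0$, and its support is within $t$ of $\mathbb D$. By Lemma 5(b) and (8), $D_H(\mu)\le Ct^2$.

On the support of $\mu$, the maps $H$ and $H'$ differ by at most $t^2$, and each has oscillation at most $4$. So (8) also gives $D_{H'}(\mu)\le Ct^2$. Applying (9) to both maps at $y=x_0$,
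$$\Big|H(x_0)-\int H\,d\mu\Big|\le Ct,\qquad\Big|H'(x_0)-\int H'\,d\mu\Big|\le Ct.$$
The two integrals differ by at most $t^2$. Hence $|H(x_0)-H'(x_0)|\le Ct$. ∎

### B.2. Step 2

By (2), the metric $g$ induced by $G$ on $B_3$ satisfies $|g(v,v)-|v|^2|\le\frac92\tau^2|v|^2$. So $H=G/(1+3\tau^2)$ is $1$-Lipschitz. Extend it to $\mathbb R^N$ by the nearest point projection onto $B_3$.

Fix $x_0\in B_1$. Regard the interior of $B_3$, with the metric $g$, as a manifold isometrically immersed by $G$. For small $\tau$, its exponential map $\psi$ at $x_0$ is defined on the closed unit ball, because geodesics of length at most $1$ stay within Euclidean distance $3/2$ of $x_0$. Moreover,
$$|\psi(v)-x_0|^2\le(1+C\tau^2)\,|v|_g^2 .$$

Apply Proposition 4 at $x_0$, and push the resulting measure forward by $\psi$. We obtain a measure $\nu$, supported within distance $2$ of $x_0$, with
$$\int|x-x_0|^2\,d\nu-\mathrm{Var}_\nu H\le C_1^2\tau^2 .$$
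Its covariance $\mathrm{Cov}_\nu H$ has $N-K$ eigenvalues that are at least $2\sigma/(1+3\tau^2)^2\ge\sigma$. So $H$ satisfies the hypotheses of Lemma 5 at every $x_0\in B_1$, with $t=C_1\tau\le1$.

Since $H(0)=0$, we have $|H|\le2$ on $\mathcal S_t$. Divide the ball of radius $2$ in $\mathbb R^{N+K}$ into at most $(C/t^2)^{N+K}$ pieces of diameter at most $t^2$. Classify $G$ by the pieces containing the values $H(y)$, $y\in\mathcal S_t$. There are at most $\exp(C\tau^{-K}\log(1/\tau))$ classes. By Step 1, two maps in the same class differ by at most $C\tau$ on $B_1$. ∎

### B.3. Step 3

Take a smallest $\epsilon$-net of $\mathcal F$. Among the plug-in classifiers of its members, let $\hat h$ have the smallest error on $\mathcal T_m$.

Some member $f$ of the net is within $\epsilon$ of $\eta$ on $\mathcal X_0$. For this member,
$$R_P(h_f)-R_P^*=\mathbb E\Big[\max_i\eta^i(x)-\eta^{h_f(x)}(x)\Big]\le2\epsilon.$$
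By Hoeffding's inequality and a union bound, the largest difference between empirical error and risk over these classifiers has expectation at most $C\sqrt{\log(2\mathcal N(\epsilon))/m}$. The risk of $\hat h$ exceeds that of $h_f$ by at most twice this largest difference. Taking expectations completes the proof. ∎
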